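# The Largest Certifiable Ellipsoid for Input-Constrained Neural Boundary Control of Reaction–Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability-certified imitation learning trains a neural boundary controller for a one-dimensional reaction–diffusion equation while maximizing the volume of a certified ellipsoid. We determine how large this ellipsoid can be when the scalar input must respect a given bound on it. Size is measured on the $m$ unstable modes, as a fraction of the volume of the null controllable region. The network, the decay rate and the residual-mode weight are free, no state constraint is imposed, and zero is not an open-loop eigenvalue.

The supremal fraction $\varrho$ is the value of an explicit weighted Fekete problem. It is independent of the truncation order, is approached by a single neuron, and satisfies

$$\frac{v_m}{(2\sqrt m)^m}\le\varrho\le\frac{v_m\,(m+1)^{(m+1)/2}}{(4\sqrt m)^m},$$

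where $v_m$ is the volume of the unit ball. Both bounds are optimal over all lists of $m$ distinct positive eigenvalues. As the reaction coefficient grows, $\sqrt m\,\varrho^{1/m}$ tends to an explicit constant that does not depend on the diffusion coefficient.

The answer changes if the input bound must hold on the whole box used to compute the sector bounds. With only the unstable modes retained, the supremal fraction is then $\exp(-(c_h+o(1))m^2)$ for an explicit $c_h\ge2$, provided the smallest unstable eigenvalue stays at least one. For a fixed plant, it returns to $\varrho$ as the truncation order tends to infinity.

**Highlights**

- The maximal certified volume under an input bound is determined exactly
- With two unstable modes, it is between 39.2% and 51.1% of the null controllable area
- Imposing the input bound on the sector box causes an exponential loss when only unstable modes are retained
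- Retaining sufficiently many stable modes removes this loss

## 1. Introduction

A learned feedback law for an unstable plant is commonly validated by exhibiting an invariant ellipsoid. For neural network (NN) controllers, such ellipsoids are obtained from a quadratic Lyapunov function and local sector bounds on the activations (Yin et al., 2022). Their volume can be made part of the training objective (Yin et al., 2021).

This approach was applied to a truncated partial differential equation (PDE) by de Andrade et al. (2023). Biazetto et al. (2026) extended it to the full closed loop of a boundary-controlled reaction–diffusion equation, with an input-constrained model predictive controller as the expert. In their experiments, the ellipsoid grows when its volume is weighted more heavily, when the residual modes are weighted less, and when a stable mode is retained. This raises the question of where the growth stops. If the network respects the expert's input bound, what fraction of the stabilizable states can one certificate cover?

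The closest earlier results come from saturated control. Hu and Lin (2002) characterized the invariant ellipsoids of single-input systems through an auxiliary linear gain. The best ellipsoid for a given plant can therefore be computed by semidefinite programming; see also Polyak and Shcherbakov (2009). Analytical results are available when the shape of the ellipsoid is prescribed (Hu et al., 2003; Zhou and Duan, 2009; Zhou et al., 2010). Zhao (2020) computed the volume of the reachable region of discrete-time systems with real eigenvalues. To our knowledge, no formula is known for the ratio between the best invariant ellipsoid and the null controllable region, nor any sharp bound in terms of the dimension.

We make three contributions. They concern a scalar input and a plant with no zero eigenvalue, and they treat the decay rate, the residual-mode weight and the state box as free parameters. The upper bounds remain valid when these parameters are prescribed.

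First, we identify the ellipsoids that can be certified (Theorem 1). We deduce an exact formula for the supremal volume fraction, together with optimal bounds that depend only on the number $m$ of unstable modes (Theorem 2).

Second, we compute the limit for large reaction coefficients (Theorem 3). The loss per dimension is of order $\sqrt m$, whereas the classical minimum-energy ellipsoid loses a factor of order at least $m$.

Third, we study networks that respect the input bound on the whole box used for interval propagation. The loss per dimension is then exponential in $m$ when about $\alpha m$ modes are retained with $1\le\alpha<\mathrm e$ (Theorem 4). We find the exact exponent when only the unstable modes are retained and the smallest unstable eigenvalue is at least one (Theorem 5). For a fixed plant, the loss disappears as the truncation order grows.

The proofs use several known ideas. The matrices in Theorem 1 are the state covariances described by Georgiou (2002), and maximizing their determinant is D-optimal input design (Mehra, 1974). Lemma 2 is a version of the Hu–Lin criterion for arbitrary norms. The upper bound in Theorem 3 uses the duality of Kiefer and Wolfowitz (1960).

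Section 2 collects preliminaries and Section 3 states the problem. Sections 4 and 5 characterize the certified ellipsoids and their volume. Section 6 treats the sector box, Section 7 gives examples, and Section 8 concludes.

## 2. Preliminaries on Rational Orthonormal Bases

Let $a_1>\dots>a_m>0$. Write $\Delta(x)=\prod_{j<k}|x_j-x_k|$ and $\Omega=\prod_{j<k}(a_j+a_k)$. Set $\Psi_0=1$ and

$$\Psi_j(s)=\prod_{l\le j}\frac{s-a_l}{s+a_l},\qquad \psi_j=\Psi_{j-1}-\Psi_j=\frac{2a_j\Psi_{j-1}}{s+a_j},\qquad \varphi_j=\frac{\psi_j}{\sqrt{2a_j}} .$$

Each $\Psi_j$ has modulus one on the imaginary axis. The functions $\varphi_j(i\omega)$ form the Takenaka–Malmquist system, which is orthonormal in $L^2(\mathbb R,d\omega/2\pi)$ (Heuberger et al., 2005).

Let $\psi$ and $\varphi$ be the corresponding column vectors, and let $\Gamma_a(\omega)=a/(\pi(a^2+\omega^2))$ be the Cauchy density. Then

$$|\varphi(i\omega)|^2=2\pi\sum_j\Gamma_{a_j}(\omega),\qquad \varphi(i\xi)^*\varphi(i\omega)=\frac{1-\Psi_m(i\omega)\overline{\Psi_m(i\xi)}}{i(\omega-\xi)}, \tag{1}$$

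where the second identity follows by telescoping.

Write $D(f\|h)=\int f\log(f/h)$. The Poisson formula $\int\Gamma_a\log|b+i\omega|\,d\omega=\log(a+b)$ gives

$$-\int\Gamma_a\log\Gamma_a=\log(4\pi a),\qquad D(\Gamma_a\|\Gamma_b)=\log\frac{(a+b)^2}{4ab}. \tag{2}$$

**Lemma 1.** *Suppose that $h\ge c\,\Gamma_1$ for some $c>0$ and that $\int h\,\Gamma_1<\infty$. Then $G=\frac1{2\pi}\int\varphi\varphi^*h\,d\omega$ satisfies $\log\det G\ge\sum_j\int\Gamma_{a_j}\log h$.*

**Proof.** Let $y_1,\dots,y_m$ be orthonormal eigenvectors of $G$. The functions $f_j=|y_j^*\varphi|^2/2\pi$ are probability densities, and their sum is $\sum_j\Gamma_{a_j}$. The eigenvalues of $G$ are $\int f_jh$. Apply Jensen's inequality to each of them. $\square$

## 3. Problem Statement

### 3.1. The Reaction–Diffusion System

Consider

$$z_t=(p(x)z_x)_x+q_cz,\qquad z_x(t,0)=0,\qquad z(t,1)=u(t),$$

with $p\in C^2([0,1])$ and $p>0$. The input bound is normalized to $|u|\le1$, which does not affect the volume ratios below.

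Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $f\mapsto-(pf')'$ with $f'(0)=f(1)=0$. The modal coordinates satisfy

$$\dot z_n=a_nz_n+\beta_nu,\qquad a_n=q_c-\lambda_n,$$

with $\beta_n\ne0$ and $S_2(n_0)=\sum_{n>n_0}\beta_n^2/\lambda_n^2<\infty$ (Biazetto et al., 2026, Section 3).

Throughout, we assume that $a_m>0>a_{m+1}$ for some $m\ge1$. For $n_0\ge m$, the first $n_0$ modes obey $\dot Z_{n_0}=A_{n_0}Z_{n_0}+B_{n_0}u$. For $n_0=m$ we write simply $\dot Z=AZ+Bu$.

The classical Sturm–Liouville asymptotics read

$$\lambda_n=(n-\tfrac12)^2\pi^2/L^2+O(1),\qquad L=\int_0^1p^{-1/2}dx. \tag{3}$$

Since $\lambda_m<q_c<\lambda_{m+1}$ and $a_j\ge\lambda_m-\lambda_j$, there is $c_1>0$ such that, for fixed $p$ and $q_c\to\infty$,

$$\max_{j\le m}\Big|\frac{a_j}{a_1}-1+\frac{j^2}{m^2}\Big|\to0,\qquad \frac{a_j}{a_1}\ge c_1\frac{m-j}{m}. \tag{4}$$

### 3.2. Certified Controllers

For $H\succ0$, let $\mathcal E(H)=\{Z:Z^\top H^{-1}Z\le1\}$.

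Let $u=\kappa(Z_{n_0})$ be a feedforward tanh network with $\kappa(0)=0$. Denote by $\nu_k$ and $w_k$ the input and output of neuron $k$, measured from their values at $Z_{n_0}=0$. The weights express $u$ and $\nu$ as linear functions of $(Z_{n_0},w)$.

Let $\mathcal Z_h$ be a box with sides parallel to the modal axes. Let $[\underline s_k,\overline s_k]$ be a sector that contains the pair $(\nu_k,w_k)$ whenever $Z_{n_0}\in\mathcal Z_h$.

**Definition 1.** The controller is *certified* with $P\succ0$ if $\mathcal E(P^{-1})\subseteq\mathcal Z_h$ and there are $\delta,\gamma,\theta_k>0$ and $\mu\ge1/2$ such that

$$2\Big(\frac{q_c+\delta}{\lambda_{n_0+1}}-1\Big)+\frac1\mu\le0 \tag{5}$$

and, for every nonzero pair $(Z_{n_0},w)$,

$$\begin{aligned}&2Z_{n_0}^\top P(A_{n_0}Z_{n_0}+B_{n_0}u)+2\delta Z_{n_0}^\top PZ_{n_0}+\gamma\mu S_2(n_0)u^2\\&\qquad+\sum_k\theta_k(w_k-\underline s_k\nu_k)(\overline s_k\nu_k-w_k)<0.\end{aligned} \tag{6}$$

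A certified controller is *admissible* if $|\kappa|\le1$ on $\mathcal E(P^{-1})$, and *box-admissible* if $|\kappa|\le1$ on $\mathcal Z_h$. Its *shadow* is the projection of $\mathcal E(P^{-1})$ onto the first $m$ coordinates.

This is the certificate of Theorem 1 of Biazetto et al. (2026), written before the loop transformation and with rescaled multipliers. The input bound is imposed there on the expert but not on the certificate, and admissibility carries it over to the network. A network whose last neuron enforces the bound globally is box-admissible whenever it is certified.

Inequality (6) implies

$$Z_{n_0}^\top P\big(A_{n_0}Z_{n_0}+B_{n_0}\kappa(Z_{n_0})\big)<0\qquad\text{on }\mathcal Z_h\setminus\{0\}, \tag{7}$$

so $\mathcal E(P^{-1})$ is positively invariant.

### 3.3. The Certified Volume Fraction

The null controllable region of $(A,B)$ is the interior of the convex body

$$\mathcal C=\Big\{-\int_0^\infty \mathrm e^{-At}Bu(t)\,dt:\ |u|\le1\Big\}$$

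(Hu and Lin, 2001). The stable modes decay once the input is switched off. Hence the PDE states that can be driven asymptotically to zero form a cylinder over this region. Appendix A shows that

$$\operatorname{vol}\mathcal C=2^m\,\frac{\Delta(a)}{\Omega}\prod_{j=1}^m\frac{|\beta_j|}{a_j}. \tag{8}$$

Let $\varrho(n_0)$ be the supremum of $\operatorname{vol}(\text{shadow})/\operatorname{vol}\mathcal C$ over all admissible controllers of order $n_0$, of any width and depth, and over all their certificates. Let $\varrho_h(n_0)\le\varrho(n_0)$ be the same supremum over box-admissible controllers. These two quantities are the subject of the paper.

## 4. Characterization of the Certified Ellipsoids

Call an ellipsoid $\mathcal E(H)\subset\mathbb R^m$ *viable* if, from each of its points, some input with $|u|\le1$ keeps $Z(t)$ in it. Statements that involve only $(A,B)$ hold for all distinct positive $a_j$ and nonzero $\beta_j$.

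### 4.1. Reduction to Linear Feedback

**Lemma 2.** *Let $P\succ0$ and let $\|\cdot\|$ be a norm on $\mathbb R^m$. Suppose that $Z^\top PAZ\le|Z^\top PB|$ whenever $\|Z\|=1$. Then there is a row vector $K$ such that $|KZ|\le\|Z\|$ for all $Z$ and*

$$P(A+BK)+(A+BK)^\top P\preceq0. \tag{9}$$

**Proof.** Put $b(Z)=Z^\top PB$. By homogeneity, $Z^\top PAZ\le|b(Z)|\,\|Z\|$ for all $Z$. The quadratic form is therefore nonpositive on $\ker b$, and hence concave on the hyperplane $\{b=1\}$.

On this hyperplane it lies below the convex function $\|Z\|$. By separation, there is a linear form $\ell$ with $Z^\top PAZ\le\ell(Z)\le\|Z\|$ on $\{b=1\}$. Homogeneity and continuity give $Z^\top PAZ\le b(Z)\ell(Z)$ everywhere, and $\ell\le\|\cdot\|$ on $\{b\ge0\}$.

The Hahn–Banach theorem, applied to the restriction of $\ell$ to $\ker b$, gives $t\in\mathbb R$ with $\ell+tb\le\|\cdot\|$ everywhere. Then $\ell'=\ell+\max\{t,0\}\,b$ is at most $\|\cdot\|$ on both half-spaces, and $b\ell'\ge b\ell$. Take $KZ=-\ell'(Z)$. $\square$

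**Lemma 3.** *Every pair $(P,K)$ with $P\succ0$ that satisfies (9) is a limit of pairs for which (9) is strict and $A+BK$ has simple eigenvalues.*

**Proof.** Let $H=P^{-1}$ and $A_\epsilon=A+B(K-\epsilon B^\top P)$ with $\epsilon>0$. Then $A_\epsilon H+HA_\epsilon^\top\preceq-2\epsilon BB^\top$.

Suppose that $v$ is an eigenvector of $A_\epsilon^\top$ whose eigenvalue has nonnegative real part. The inequality forces $B^\top v=0$, so $v$ is an eigenvector of $A$. This contradicts $\beta_j\ne0$, and thus $A_\epsilon$ is Hurwitz.

Adding to $P$ a small multiple of a strict Lyapunov matrix of $A_\epsilon$ makes (9) strict. By pole placement, a further small change of the gain separates the eigenvalues. $\square$

**Lemma 4.** *Suppose that $P\succ0$ and $K$ satisfy the strict form of (9) for $(A_{n_0},B_{n_0})$. Let $\mathcal Z_h$ be the smallest box containing $\mathcal E(P^{-1})$. For small $\tau>0$, the one-neuron network $\kappa(Z_{n_0})=\tau^{-1}\tanh(\tau KZ_{n_0})$ is certified with $P$. It satisfies $|\kappa(Z_{n_0})|\le|KZ_{n_0}|$.*

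**Proof.** On $\mathcal Z_h$, the neuron lies in a sector $[1-\varsigma,1]$, where $\varsigma\to0$ as $\tau\to0$. Fix $\mu$ so large that (5) holds for all small $\delta$.

Put $e=u-KZ_{n_0}$ and $\theta_1=\vartheta/\tau^2$. The sector term in (6) becomes $-\vartheta e^2-\vartheta\varsigma\,eKZ_{n_0}$. For $\varsigma=\delta=\gamma=0$, the left side of (6) is

$$2Z_{n_0}^\top P(A_{n_0}+B_{n_0}K)Z_{n_0}+2Z_{n_0}^\top PB_{n_0}e-\vartheta e^2 .$$

This form is negative definite for large $\vartheta$, and it remains so for small positive $\varsigma,\delta,\gamma$. $\square$

### 4.2. Spectral Representation

Let $g(s)=(sI+A)^{-1}B$. For a probability measure $\sigma$ on $\mathbb R$, define

$$H_\sigma=\int g(i\omega)g(i\omega)^*\,d\sigma(\omega).$$

This matrix is real when $\sigma$ is even.

**Theorem 1.**

1. *The shadow of every admissible controller is viable. Every viable ellipsoid is contained in $\mathcal E(H_\sigma)$ for some even probability measure $\sigma$ with exactly $m$ atoms.*
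2. *Let $\sigma$ be an even probability measure with $H_\sigma\succ0$, and let $0<r<1$. Then $\mathcal E(H_\sigma)$ is viable. For every $n_0\ge m$, the set $r\mathcal E(H_\sigma)$ lies in the shadow of an admissible one-neuron controller.*
3. *For all sufficiently large $n_0$, depending on the plant, $\sigma$ and $r$, this controller can be chosen box-admissible.*

**Proof.**

**Step 1 (Item 1).** A point of the shadow lifts to a point of $\mathcal E(P^{-1})$. The closed-loop input from that point satisfies $|u|\le1$ and keeps $Z(t)$ in the shadow.

Now let $\mathcal E(H)$ be viable. On its boundary, $Z^\top H^{-1}AZ\le|Z^\top H^{-1}B|$, since otherwise every input would force an immediate exit. Apply Lemma 2 with the norm whose unit ball is $\mathcal E(H)$, and put $l=-HK^\top$. This gives

$$AH+HA\preceq Bl^\top+lB^\top,\qquad l^\top H^{-1}l\le1 .$$

Let $\hat H$ solve $A\hat H+\hat HA=Bl^\top+lB^\top$. Since $-A$ is Hurwitz, $\hat H\succeq H$. The gain $\hat K=-l^\top\hat H^{-1}$ therefore satisfies $\hat K\hat H\hat K^\top\le1$.

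The real matrix $\hat H^{-1/2}(A+B\hat K)\hat H^{1/2}$ is skew-symmetric. Take an orthonormal eigenbasis $y_k$ with eigenvalues $-i\omega_k$, and put $x_k=\hat H^{1/2}y_k$. The eigenvalue equation reads $x_k=-(\hat Kx_k)\,g(i\omega_k)$. Hence

$$\hat H=\sum_kx_kx_k^*=\sum_k|\hat Kx_k|^2\,g(i\omega_k)g(i\omega_k)^*,\qquad \sum_k|\hat Kx_k|^2=\hat K\hat H\hat K^\top\le1 .$$

The $x_k$ are independent, so the weights are positive and the $\omega_k$ are distinct. Complex conjugation shows that the resulting measure is even. Normalizing its mass to one can only enlarge the ellipsoid.

**Step 2 (Item 2).** The vector $l=\int g(i\omega)\,d\sigma$ is real. The identity $(A+i\omega I)g(i\omega)=B$ gives $AH_\sigma+H_\sigma A=Bl^\top+lB^\top$. The Cauchy–Schwarz inequality gives $ll^\top\preceq H_\sigma$. Thus the gain

$$K_\sigma=-l^\top H_\sigma^{-1} \tag{10}$$

satisfies (9) with $P=H_\sigma^{-1}$, and $|K_\sigma Z|\le1$ on $\mathcal E(H_\sigma)$. This proves viability.

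Apply Lemma 3 to $(r^{-1}H_\sigma^{-1},K_\sigma)$. We obtain a strict pair $(P,K)$ with

$$r\mathcal E(H_\sigma)\subseteq\mathcal E(P^{-1}),\qquad \bar u:=\max_{\mathcal E(P^{-1})}|KZ|<1 .$$

Add $\epsilon\sum_{m<n\le n_0}z_n^2$ to $Z^\top PZ$. These modes are stable, so the derivative stays negative definite for small $\epsilon$, and the shadow is unchanged. Lemma 4 now gives the controller.

**Step 3 (Item 3).** We use the last retained mode as a dynamic extension that stores the input. Keep $(P,K)$ from Step 2, and choose $N$ with $\bar u+N^{-1/2}<1$.

The coordinate $y=|a_{n_0}|z_{n_0}/\beta_{n_0}$ satisfies $\dot y=|a_{n_0}|(u-y)$. For $0<k_0\le|a_{n_0}|$, set

$$e=y-KZ,\qquad u=y-\frac{k_0}{|a_{n_0}|}\,e .$$

Then

$$\dot Z=(A+BK)Z+\Big(1-\frac{k_0}{|a_{n_0}|}\Big)Be,\qquad \dot e=-k_0e-K\dot Z .$$

The derivative of $Z^\top PZ+Ne^2$ is at most $-c|Z|^2-2Nk_0e^2+C(|Z||e|+e^2)$, with $c,C>0$ independent of $k_0$ and $n_0$. Fix $k_0$ so large that this bound is negative definite. Include the intermediate modes with a small weight, as in Step 2. The shadow is still $\mathcal E(P^{-1})$.

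On the smallest box containing the new ellipsoid, $|y|\le\bar u+N^{-1/2}<1$, and $|e|$ is bounded independently of $n_0$. Since $|a_{n_0}|\to\infty$, we have $|u|\le1$ on this box for large $n_0$. Lemma 4 completes the proof. $\square$

## 5. Volume Analysis

### 5.1. Exact Value and Optimal Bounds

For $\omega\in\mathbb R^m$, define

$$\mathcal F(\omega)=\frac{\Omega\,\Delta(\omega)\prod_ja_j}{\prod_{j,k}|a_j+i\omega_k|}.$$

This function tends to zero at infinity, so it attains its maximum.

**Theorem 2.** *For every $n_0\ge m$, the fraction $\varrho(n_0)$ equals*

$$\varrho:=\frac{v_m}{(2\sqrt m)^m}\max_{\omega\in\mathbb R^m}\mathcal F(\omega), \tag{11}$$

*which is also the largest fraction of $\operatorname{vol}\mathcal C$ occupied by a viable ellipsoid. Moreover,*

$$1\le\max\mathcal F\le2^{-m}(m+1)^{(m+1)/2}. \tag{12}$$

*Both bounds are optimal over all lists $a_1>\dots>a_m>0$. The upper bound is approached as $a_m/a_1\to1$, and the lower bound as all ratios $a_{j+1}/a_j$ tend to zero.*

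**Proof.**

**Step 1 (Exact value).** By Theorem 1, both fractions equal the supremum of $v_m\sqrt{\det H_\sigma}/\operatorname{vol}\mathcal C$ over even probability measures, and measures with $m$ atoms suffice.

Reflecting $\sigma$ conjugates $H_\sigma$. By concavity of $\log\det$, symmetrizing a measure cannot decrease the determinant. The evenness requirement can therefore be dropped.

For atoms $\omega_k$ with weights $\sigma_k$,

$$\det H_\sigma=\big|\det[g_j(i\omega_k)]\big|^2\prod_k\sigma_k,$$

and the best weights are $\sigma_k=1/m$. Cauchy's determinant formula gives

$$\big|\det[g_j(s_k)]\big|=\frac{\Delta(a)\Delta(s)\prod_j|\beta_j|}{\prod_{j,k}|a_j+s_k|}. \tag{13}$$

Dividing by (8) yields (11).

**Step 2 (Upper bound).** Partial fractions give $\psi=Tg$, where $T$ is triangular with $T_{jj}=2a_j\Psi_{j-1}(-a_j)/\beta_j$. Comparison with (8) shows that

$$|\det T|=4^m/\operatorname{vol}\mathcal C. \tag{14}$$

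Hence $2^m\mathcal F(\omega)=|\det[\psi_j(i\omega_k)]|$.

Add the point $\omega_0=\infty$, where every $\Psi_j$ equals one. Taking differences of consecutive rows shows that

$$2^m\mathcal F(\omega)=\big|\det[\Psi_j(i\omega_k)]_{j,k=0}^m\big| .$$

All entries have modulus one, so Hadamard's inequality gives the upper bound.

**Step 3 (Lower bound).** We use the Hermite–Biehler zeros of $\chi(s)=\prod_j(s+a_j)$. The argument of $\chi(i\xi)$ increases from $0$ to $m\pi/2$ on $[0,\infty)$. Let $0=\xi_0<\xi_1<\dots<\xi_{m-1}$ be the points where it equals $k\pi/2$. Counting zeros, we find that the even and odd parts of $\chi$ are

$$E(s)=c_E\prod_{k\text{ odd}}(s^2+\xi_k^2),\qquad O(s)=c_O\,s\prod_{l\ge2\text{ even}}(s^2+\xi_l^2).$$

Here $c_E=1$ if $m$ is even, and $c_O=1$ if $m$ is odd.

Let $n_o$ and $n_e$ be the numbers of factors in these two products, and put

$$c=c_O^{n_o}c_E^{n_e},\qquad X=\prod_{k\text{ odd}}\xi_k,\qquad \Pi=\prod_{k\text{ odd}}\ \prod_{l\ge2\text{ even}}|\xi_k^2-\xi_l^2| .$$

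At each point $i\xi_k$ one of $E$ and $O$ vanishes, so

$$\prod_{k\text{ odd}}|\chi(i\xi_k)|=c_O^{n_o}X\Pi,\qquad \prod_{l\ge2\text{ even}}|\chi(i\xi_l)|=c_E^{n_e}\Pi. \tag{15}$$

We claim that $\Omega=c\,\Pi$, which is a form of Orlando's formula. Since $\chi(-a_j)=0$, we have $E(a_j)=O(a_j)=\chi(a_j)/2$. Therefore

$$\prod_jE(a_j)=\prod_jO(a_j)=\chi(0)\,\Omega^2 .$$

If $m$ is even, the first product equals $\prod_{k\text{ odd}}|\chi(i\xi_k)|^2=c^2X^2\Pi^2$, and $\chi(0)=X^2$. If $m$ is odd, the second product equals $\chi(0)\prod_{l\ge2\text{ even}}|\chi(i\xi_l)|^2=\chi(0)c^2\Pi^2$. The claim follows in both cases.

Now choose alternating signs, $\omega=((-1)^k\xi_k)_{k=0}^{m-1}$. By (15), the denominator of $\mathcal F(\omega)$ is $\chi(0)\,cX\Pi^2$. Hence $\mathcal F(\omega)=\Delta(\omega)/(X\Pi)$.

The product of $\xi_k^2-\xi_l^2$ over all $0\le l<k$ of opposite parity is $X^2\Pi$. Such a pair contributes $\xi_k+\xi_l$ to $\Delta(\omega)$, while a pair of equal parity contributes $\xi_k-\xi_l$. Consequently,

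$$\mathcal F(\omega)=X\prod_{0\le l<k\le m-1}(\xi_k-\xi_l)^{(-1)^{k-l}} .$$

For fixed $k$, group the factors as

$$\frac{\xi_k-\xi_{k-2}}{\xi_k-\xi_{k-1}}\cdot\frac{\xi_k-\xi_{k-4}}{\xi_k-\xi_{k-3}}\cdots .$$

Each quotient exceeds one. For odd $k$ a factor $1/\xi_k$ is left over, and $X$ cancels it. Thus $\mathcal F(\omega)\ge1$.

**Step 4 (Optimality).** The value $\max\mathcal F$ is invariant under scaling of $a$. If all $a_j\to1$, choose $\omega$ so that the numbers $(i\omega_k-1)/(i\omega_k+1)$ are the nontrivial $(m+1)$-th roots of unity. The matrix of Step 2 then tends to a Fourier matrix, for which Hadamard's inequality is an equality.

Now let all ratios $a_{j+1}/a_j$ tend to zero, and rescale the coordinates so that $\beta_j=a_j$. By (8), $\operatorname{vol}\mathcal C\to2^m$. For even $\sigma$, the entries of $H=H_\sigma$ satisfy

$$H_{jk}=\frac{a_kH_{jj}+a_jH_{kk}}{a_j+a_k},\qquad 1\ge H_{11}\ge\dots\ge H_{mm}\ge0 .$$

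Thus $H_{jk}-H_{kk}\to0$ for $j<k$, uniformly in $\sigma$. With $H_{m+1,m+1}=0$, it follows that

$$\det H=\prod_j(H_{jj}-H_{j+1,j+1})+o(1)\le m^{-m}+o(1).$$

By (11), $\max\mathcal F\to1$. $\square$

**Remark 1.** The minimum-energy design uses the Gramian $W$ defined by $AW+WA=BB^\top$. Since $B^\top W^{-1}B=2\operatorname{tr}A$, the boundary inequality in the proof of Theorem 1 holds for $\mathcal E(tW)$ only if $t\le2/\operatorname{tr}A$. By (14) and $TWT^\top=\operatorname{diag}(2a_j)$, the resulting fraction is at most

$$v_m2^{-m}\prod_j(a_j/\operatorname{tr}A)^{1/2}\le v_m(2\sqrt m)^{-m}.$$

The Gramian shape therefore never exceeds the lower bound of Theorem 2, whose $m$-th root is of order $1/m$.

### 5.2. Large Reaction Coefficients

Define

$$\bar\Gamma=\int_0^1\Gamma_{1-x^2}\,dx,\qquad J=\int_0^1D(\Gamma_{1-x^2}\|\bar\Gamma)\,dx .$$

**Theorem 3.** *Fix $p$, and let $q_c\to\infty$ outside $\{\lambda_n\}$. Then*

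$$\sqrt m\,\varrho^{1/m}\longrightarrow c_*:=\sqrt{\pi\mathrm e/8}\;\mathrm e^{-J/2},\qquad 0.96<c_*<1.04 .$$

**Proof.** For a list $a$ of distinct positive numbers, let $d(a)=\sup_\sigma\det\int\psi\psi^*d\sigma$. By (14), $\varrho=v_m4^{-m}\sqrt{d(a)}$. Since $v_m^{1/m}\sim\sqrt{2\pi\mathrm e/m}$, it suffices to show that $m^{-1}\log d(a)\to-J$. By scale invariance, we take $a_1=1$.

**Step 1 (Lower bound).** Let $\sigma$ have the density $f=(1-\frac1m)\bar\Gamma+\frac1m\Gamma_{a_m}$. Lemma 1 with $h=2\pi f$, together with (2), gives

$$\log d(a)\ge-\sum_jD(\Gamma_{a_j}\|f)\ge-\sum_{j<m}D(\Gamma_{a_j}\|\bar\Gamma)-1-\log m .$$

For $0<b\le1$ we have $b\,\Gamma_1\le\Gamma_b\le\Gamma_1/b$, and hence $\bar\Gamma\ge\frac23\Gamma_1$. The function $b\mapsto D(\Gamma_b\|\bar\Gamma)$ is therefore continuous, with values in $[0,\log(3/(2b))]$. By (4) and dominated convergence, the last sum is $m(J+o(1))$.

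**Step 2 (Removal of the slow modes).** Fix $0<\epsilon<1$. Split $a$ into its first $m'=\lfloor(1-\epsilon)m\rfloor$ entries $a'$ and the remaining entries $a''$.

Since $|\Psi_{m'}|=1$ on the imaginary axis, the two diagonal blocks of $\int\psi\psi^*d\sigma$ are the corresponding matrices for $a'$ and $a''$. By (12), a list of length $n$ has $d\le(n+1)^{n+1}/n^n\le\mathrm e(n+1)$. Fischer's determinant inequality then yields

$$d(a)\le d(a')\,d(a'')\le\mathrm e(m+1)\,d(a').$$

**Step 3 (Upper bound).** By (4), $m^{-1}\sum_{j\le m'}\Gamma_{a_j}$ converges uniformly to $\Gamma^\epsilon=\int_0^{1-\epsilon}\Gamma_{1-x^2}dx$. Fix $\tau>0$, put $h=1/(\Gamma^\epsilon+\tau)$, and form the matrix $G$ of Lemma 1 for the list $a'$. Then

$$\varphi(i\omega)^*G\varphi(i\omega)=\int\frac{|\varphi(i\xi)^*\varphi(i\omega)|^2}{2\pi}\,h(\xi)\,d\xi .$$

The kernel has total mass $|\varphi(i\omega)|^2=O(m)$. By (1), its mass on $|\xi-\omega|>t$ is at most $4/(\pi t)$. Since $h$ is bounded and uniformly continuous,

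$$\varphi^*G\varphi=|\varphi|^2h+o(m)\le2\pi m(1+o(1))\qquad\text{uniformly in }\omega .$$

For $M=\int\varphi\varphi^*d\sigma$, the arithmetic–geometric mean inequality gives

$$\det G\,\det M\le\Big(\frac{\operatorname{tr}(GM)}{m'}\Big)^{m'}\le\Big(\frac{2\pi m(1+o(1))}{m'}\Big)^{m'}.$$

Using Lemma 1, (2) and $\psi_j=\sqrt{2a_j}\,\varphi_j$, we obtain

$$\log d(a')\le-\sum_{j\le m'}\int\Gamma_{a_j}\log\frac{\Gamma_{a_j}}{\Gamma^\epsilon+\tau}+m'\log\frac m{m'}+o(m).$$

Let $m\to\infty$ and then $\tau\downarrow0$. Since $\Gamma^\epsilon\le\bar\Gamma$,

$$\limsup\frac{\log d(a)}m\le-\int_0^{1-\epsilon}D(\Gamma_{1-x^2}\|\bar\Gamma)\,dx+\epsilon .$$

Letting $\epsilon\downarrow0$ proves convergence.

**Step 4 (Numerical enclosure).** Replacing $\bar\Gamma$ by $\Gamma_b$ in the definition of $J$ adds $D(\bar\Gamma\|\Gamma_b)\ge0$. With $b=9/16$, formula (2) gives

$$0\le J\le\int_0^1\log\frac{(25/16-x^2)^2}{\frac94(1-x^2)}\,dx=7\log3-8\log2-2<0.146 .$$

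The stated bounds on $c_*$ follow. $\square$

## 6. Influence of the Sector Box and of the Truncation Order

By Theorem 2, stable modes do not raise the ceiling for admissible controllers. For box-admissible controllers they do. Put

$$\Lambda(n_0)=\prod_{j=2}^{n_0}\frac{\lambda_j-\lambda_1}{a_1}.$$

We use the following identity. If $A_{n_0}+B_{n_0}K$ has eigenvalues $-\zeta_k$, evaluating its characteristic polynomial at $a_j$ gives

$$|K_j\beta_j|\prod_{l\le n_0,\ l\ne j}|\lambda_j-\lambda_l|=\prod_k|a_j+\zeta_k|. \tag{16}$$

### 6.1. Exponential Loss and Its Removal

**Theorem 4.**

1. *The shadow of every box-admissible controller of order $n_0$ lies in $23\,m\,\Lambda(n_0)\,\mathcal C$. In particular, if $p$ is fixed, $q_c\to\infty$ and $n_0/m\to\alpha\in[1,\mathrm e)$, then*
$$\varrho_h(n_0)^{1/m}\le\exp\big(-2\alpha(1-\log\alpha)\,m+o(m)\big).$$
2. *For every fixed plant, $\varrho_h(n_0)\to\varrho$ as $n_0\to\infty$.*

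**Proof.** Item 2 follows from Theorem 1(3) and $\varrho_h(n_0)\le\varrho$. We prove item 1.

**Step 1 (Amplitude of the first mode).** Let $h_1$ be the maximum of $z_1$ on $\mathcal E(P^{-1})$. The box $\mathcal Z_h$ contains the point $Z^\circ=(h_1,0,\dots,0)^\top$. At this point, each neuron satisfies $w_k=s_k\nu_k$ for some $s_k\in[\underline s_k,\overline s_k]$.

Replace each activation by the linear map with slope $s_k$. The network becomes a linear gain $K$ with $KZ^\circ=\kappa(Z^\circ)$, so $|K_1|h_1\le1$.

The sector terms in (6) are nonnegative for this linear network. Hence $A_{n_0}+B_{n_0}K$ is Hurwitz. The right side of (16) for $j=1$ is then at least $a_1^{n_0}$, and therefore

$$h_1\le\Lambda(n_0)\,|\beta_1|/a_1. \tag{17}$$

**Step 2 (All directions).** For $\eta\in\mathbb R^m$, let $f(t)=\eta^\top\mathrm e^{-At}B$. The support function of $\mathcal C$ at $\eta$ is $\|f\|_{L^1(0,\infty)}$.

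Newman's inequality (Newman, 1976) states that $\|f'\|_\infty\le11(\sum_ja_j)\|f\|_\infty$ on $[0,\infty)$ for every real combination $f$ of the functions $\mathrm e^{-a_jt}$. By Hahn–Banach, the functional $f\mapsto f'(0)$ is therefore represented on this space by a measure of total variation at most $11ma_1$. Applying the representation to translates of $f$ and integrating gives $\|f'\|_1\le11ma_1\|f\|_1$.

A closed-loop trajectory that starts in $\mathcal E(P^{-1})$ is bounded and has $|z_1(t)|\le h_1$. Since $u=(\dot z_1-a_1z_1)/\beta_1$, integration by parts gives

$$\eta^\top Z(0)=-\int_0^\infty fu\,dt=\frac1{\beta_1}\Big(f(0)z_1(0)+\int_0^\infty(f'+a_1f)z_1\,dt\Big).$$

Using $|f(0)|\le\|f'\|_1$ and (17), we obtain $|\eta^\top Z(0)|\le(22m+1)\Lambda(n_0)\|f\|_1$. This proves the inclusion.

Finally, (3) gives

$$\log\Lambda(n_0)=2\sum_{j=2}^{n_0}\log(j/m)+o(m)=-2\alpha(1-\log\alpha)\,m+o(m).\qquad\square$$

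### 6.2. Exact Exponent for the Minimal Truncation

Define the external field and its equilibrium energy by

$$Q(\omega)=\log|1+i\omega|+\int_0^1\log|1-x^2+i\omega|\,dx,$$

$$V_Q=\min_\sigma\Big\{\iint\log\frac1{|\omega-\xi|}\,d\sigma(\omega)\,d\sigma(\xi)+2\int Q\,d\sigma\Big\},$$

where $\sigma$ ranges over probability measures on $\mathbb R$.

The function $Q$ is continuous, and $Q(\omega)-\log|\omega|\to\infty$ as $|\omega|\to\infty$. For such fields, the minimizer $\sigma_Q$ is unique, has compact support, and has a locally bounded logarithmic potential. Moreover,

$$\max_{\omega\in\mathbb R^m}\Delta(\omega)\,\mathrm e^{-(m-1)\sum_kQ(\omega_k)}=\exp\big(-\tfrac12V_Qm^2+o(m^2)\big) \tag{18}$$

(Saff and Totik, 1997, Theorems I.1.3, I.4.3 and III.1.3). By uniqueness, $\sigma_Q$ is even.

**Theorem 5.** *Fix $p$, and let $q_c\to\infty$ outside $\{\lambda_n\}$ through values with $a_m\ge1$. Then*

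$$-\frac{\log\varrho_h(m)}{m^2}\longrightarrow c_h:=2+\frac12V_Q-\frac12\int_0^1\!\!\int_0^1\log(2-x^2-y^2)\,dx\,dy,$$

*and $2\le c_h<\infty$.*

**Proof.** Write $U(\omega)=\prod_k|1+i\omega_k/a_1|$.

**Step 1 (Upper bound for fixed $m$).** Take a box-admissible controller with $n_0=m$, and put $H=P^{-1}$ and $h_j=\sqrt{H_{jj}}$. The box $\{|z_j|\le h_j\}$ lies in $\mathcal Z_h$. By (7), Lemma 2 applies to the norm $\max_j|z_j|/h_j$. It gives a gain $K$ satisfying (9) and $\sum_j|K_j|h_j\le1$.

By Lemma 3 and a limiting argument, we may assume that the eigenvalues $-\zeta_k$ of $A+BK$ are simple and that $\operatorname{Re}\zeta_k>0$.

The matrix $S=H^{-1/2}(A+BK)H^{1/2}$ satisfies $S+S^\top\preceq0$ and has eigenvectors $y_k=H^{-1/2}g(\zeta_k)$. For $\operatorname{Re}\zeta>0$,

$$|(S+\zeta I)y|^2-|(S-\bar\zeta I)y|^2=4\operatorname{Re}\zeta\,\operatorname{Re}(y^*Sy)\le0 .$$

Hence the matrices $R_j=\prod_{l<j}(S+\zeta_lI)(S-\bar\zeta_lI)^{-1}$ are contractions.

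Let $c$ be the first row of $H^{1/2}$, so that $|c|=h_1$ and $cy_k=g_1(\zeta_k)$. The matrix $[cR_jy_k]$ is triangular. Computing its determinant from the diagonal, and applying Hadamard's inequality to the rows $cR_j$, we get

$$\prod_k\frac{|\beta_1|}{|a_1+\zeta_k|}\prod_{l<k}\frac{|\zeta_k-\zeta_l|}{|\zeta_k+\bar\zeta_l|}\le h_1^m\,\frac{|\det[g_j(\zeta_k)]|}{\sqrt{\det H}} .$$

Insert $h_1\le1/|K_1|$, (16), (13) and (8). This gives

$$\frac{\operatorname{vol}\mathcal E(H)}{\operatorname{vol}\mathcal C}\le\frac{v_m\Lambda(m)^m}{2^m}\cdot\frac{\Omega\prod_ja_j\prod_{l<k}|\zeta_k+\bar\zeta_l|}{\prod_{j,k}|a_j+\zeta_k|\ \prod_k|1+\zeta_k/a_1|^{m-1}} .$$

In each variable $\zeta_k$, the right side is the modulus of a rational function that vanishes at infinity and has no pole in the closed right half-plane. By the maximum principle, the $\zeta_k$ can be moved one at a time to the imaginary axis without decreasing it. Therefore

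$$\varrho_h(m)\le v_m2^{-m}\Lambda(m)^m\max_\omega\mathcal F(\omega)\,U(\omega)^{1-m}. \tag{19}$$

**Step 2 (Lower bound for fixed $m$).** Let $\sigma$ be uniform on a symmetric set of $m$ distinct points $\omega_k$, and let $Y=[g_j(i\omega_k)]$. Then $H_\sigma=YY^*/m$, and (10) becomes $K_\sigma=-\mathbf 1^\top Y^{-1}$. Thus $K_\sigma g(i\omega_k)=-1$, and $A+BK_\sigma$ has eigenvalues $-i\omega_k$.

The half-widths of $t\mathcal E(H_\sigma)$ satisfy $h_j\le t|\beta_j|/\min_k|a_j+i\omega_k|$. By (16),

$$|K_{\sigma,j}|\,h_j\le\frac{t\,U(\omega)}{\Lambda'},\qquad \Lambda'=\min_{j\le m}\prod_{l\le m,\ l\ne j}\frac{|\lambda_j-\lambda_l|}{a_1}.$$

If $t<\Lambda'/(mU(\omega))$, then $|K_\sigma Z|<1$ on the smallest enclosing box. Lemmas 3 and 4 give

$$\varrho_h(m)\ge\frac{v_m}{(2\sqrt m)^m}\Big(\frac{\Lambda'}m\Big)^m\mathcal F(\omega)\,U(\omega)^{-m}. \tag{20}$$

**Step 3 (Prefactors).** By (3), the ratio of $|\lambda_j-\lambda_l|$ to $(\pi/L)^2|j-l|(j+l-1)$ is $1+O(1/|j^2-l^2|)$. It is bounded away from zero because the eigenvalues are simple. The product of these ratios over $l\ne j$ is therefore bounded below by a positive constant. Also,

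$$\prod_{l\le m,\ l\ne j}|j-l|(j+l-1)=\frac{(m-j)!\,(m+j-1)!}{2j-1}\ge\frac{m!\,(m-1)!}{2m}.$$

Stirling's formula gives $\log\Lambda'\ge-2m+o(m)$. Since $\Lambda'\le\Lambda(m)=\mathrm e^{-2m+o(m)}$, the prefactors in (19) and (20) are both $\exp(-2m^2+o(m^2))$.

**Step 4 (Limit of the extremal problem).** Divide all $a_j$ and $\omega_k$ by $a_1$. The hypothesis on $a_m$ then gives $|\log a_m|=O(\log m)$. Together with (4), this shows that $x\mapsto\log a_{\lceil mx\rceil}$ converges to $\log(1-x^2)$ in $L^1(0,1)$.

The functions $\log(a+b)$ and $\log|a+i\omega|$ are 1-Lipschitz in $\log a$. Hence, uniformly in $\omega\in\mathbb R^m$,

$$\log\big(\mathcal FU^{-m}\big)=\frac{m^2}2\iint\log(2-x^2-y^2)\,dx\,dy+\log\Delta(\omega)-m\sum_kQ(\omega_k)+o(m^2).$$

Since $U\le C^m\mathrm e^{\sum_kQ(\omega_k)}$, formulas (18) and (19) give $\log\varrho_h(m)\le-c_hm^2+o(m^2)$.

For the converse, draw $\lfloor m/2\rfloor$ independent points from $\sigma_Q$. Add their negatives, and add $0$ if $m$ is odd. All but $O(m)$ pairs of points have law $\sigma_Q\otimes\sigma_Q$. The remaining pairs contribute $O(m)$ to the expectation of $\log\Delta$, because $\int\log|\omega|\,d\sigma_Q$ is finite.

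The expectation of $\log\Delta-m\sum_kQ(\omega_k)$ is thus $-\frac12V_Qm^2+O(m)$. Some symmetric configuration attains at least this value, and (20) gives the matching lower bound.

Finally, $c_h\ge2$ follows from Theorem 4 with $\alpha=1$. $\square$

## 7. Results

Table 1 evaluates the bounds of Theorem 2.

**Table 1.** Range of the supremal certified fraction $\varrho$ (rounded values).

| Unstable modes | Lower bound | Upper bound |
|---|---|---|
| 1 | 1 | 1 |
| 2 | $\pi/8\approx0.393$ | $3\sqrt3\,\pi/32\approx0.510$ |
| 3 | 0.101 | 0.202 |
| 4 | 0.0193 | 0.0674 |
| 5 | 0.0029 | 0.0199 |
| 10 | $2.5\times10^{-8}$ | $1.3\times10^{-5}$ |

**Two unstable modes.** By Theorem 1, the optimal frequencies can be taken as $\pm\omega_*$. Differentiating $\mathcal F$ gives

$$3\omega_*^4+(a_1^2+a_2^2)\,\omega_*^2=a_1^2a_2^2 .$$

The plant of Biazetto et al. (2026) has $p=1$ and $q_c=22.5$, so $a_1\approx20.033$ and $a_2\approx0.2934$. Then $\omega_*\approx0.2933$ and $\varrho\approx0.398$. No admissible network for this plant has a certificate covering 40% of the null controllable area.

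With their bound $|u|\le30$, that area is about $8.8\times10^3$, while their state box has area $240$. Their experiments therefore lie well below this ceiling, which becomes relevant when the state constraints are relaxed.

**Ten unstable modes.** For $p=1$ and $q_c=1000$ we have $m=10$, and Theorem 2 gives $0.17<\varrho^{1/10}<0.33$. On the other hand,

$$\Lambda(10)=10!\,9!\,(\pi^2/a_1)^9\approx1.2\times10^{-6}.$$

By Theorem 4, every box-admissible controller with $n_0=10$ has its certified ellipsoid inside $2.8\times10^{-4}\,\mathcal C$.

This loss can be avoided without retaining more modes. One certifies an admissible network and clips its output only at deployment, since the clipping is inactive on the invariant ellipsoid.

## 8. Conclusion

For a scalar bounded input, with the decay rate, residual-mode weight and state box left free, the volume objective of stability-certified imitation learning has an exact ceiling. The ceiling depends only on the unstable eigenvalues, and a single neuron approaches it. Requiring the input bound on the whole sector box lowers it exponentially at low truncation orders, and sufficiently fast stable modes restore it.

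Two questions remain open. Theorem 4 shows that asymptotically at least $\mathrm e\,m$ retained modes are needed to avoid an exponential loss per dimension, but we have not determined how many suffice. The proofs also rely on the input being scalar, so actuation at both boundaries requires a different argument.

## Appendix A. Volume of the Null Controllable Region

Formula (8) is the continuous-time counterpart of Theorem 3 of Zhao (2020). We include a short proof.

The volume formula for zonoids (Schneider, 2014, Section 5.3) gives

$$\operatorname{vol}\mathcal C=2^m\prod_j|\beta_j|\;I(a),\qquad I(a)=\int_{0<t_1<\dots<t_m}\det[\mathrm e^{-a_jt_k}]\,dt .$$

No absolute value is needed because the exponential kernel is totally positive.

Shift all times by $t_1$, integrate in $t_1$, and expand along the first column. This gives

$$I(a)\sum_ja_j=\sum_j(-1)^{j-1}I(a\setminus a_j),\qquad I(\emptyset)=1 .$$

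The expression $\Delta(a)/(\Omega\prod_ja_j)$ satisfies the same recursion, because

$$\sum_ja_j\prod_{l\ne j}\frac{a_j+a_l}{a_j-a_l}=\sum_ja_j .$$

The last identity follows by comparing the sum of the residues of $\prod_l(s+a_l)/(s-a_l)$ with its expansion at infinity. Induction on $m$ proves (8). $\square$
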